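\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\Class}{\mathcal{F}}
\newcommand{\Inputs}{\mathcal{U}}
\newcommand{\Info}{\mathcal{I}}
\newcommand{\Rot}{\mathcal{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dKY}{d_{\mathrm{KY}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Certifying Stability of Black-Box Systems with the Kaplan--Yorke Sample Exponent under a Matrix One-Sided Lipschitz Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Black-Box Stability with the Kaplan--Yorke Sample Exponent}
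\institute{}
\maketitle

\begin{abstract}
Finitely many evaluations of an unknown Lipschitz vector field can prove that all trajectories from a large ball reach a small ball. If the system has $n$ states and its Lyapunov function decays at rate $\eps$, the known worst-case guarantees use on the order of $\eps^{-n}$ evaluations.

We assume that a global matrix one-sided Lipschitz bound $Q$ is also known, with eigenvalues $q_1\geq\dots\geq q_n$ and $q_1>0$. Let $d$ be the Kaplan--Yorke dimension of these eigenvalues. We give a deterministic adaptive algorithm that takes $\eps^{-d-o(1)}$ exact samples. It either certifies practical exponential stability on a given ball, or proves that there is no Lyapunov function with rate $\eps$ and a given conditioning. When $\tr Q\leq0$, neither the exponent nor the constants involve $n$.

For large Lipschitz bounds and a ratio of radii of at least eight, the exponent is optimal up to its fractional part: no algorithm has an exponent below $k=\lceil d\rceil-1$. It is exactly optimal if $k\geq4$ and $q_{k-1}+q_k\leq0$. In the same regime, samples chosen in advance need the exponent $n$.
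\end{abstract}

\section{Introduction}\label{sec:intro}

A stability proof for a system $\dot x=f(x)$ must account for uncountably many states, while a black box reveals $f$ at only finitely many. A Lipschitz bound fills the gaps. Zhou et al.~\cite{zhou} use it to verify a Lyapunov function from a fine grid of samples. Hsieh, Waga and Suenaga~\cite{hsieh} sample only where verification fails, and in their experiments this saves up to four orders of magnitude. Their guarantee is still that of a grid, whose size is exponential in the state dimension $n$. They leave higher dimensions open, and suggest verifying only the regions that the system reaches.

We study what this suggestion can achieve. A Lipschitz bound alone does not limit the dimension of the relevant region: for $f(x)=-\eps x$, an equilibrium can be hidden in any unsampled ball of radius of order $\eps$. However, one often knows more. A learned controller may read thousands of states and act through one actuator, so that the closed loop can separate trajectories in few directions. Such knowledge is expressed by a symmetric matrix $Q$ with
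\begin{equation}\label{cond:quad}
(f(x)-f(x'))\cdot(x-x')\leq(x-x')^TQ(x-x')\qquad\text{for all }x,x'\in\Reals^n .
\end{equation}
This condition allows $f$ to be nonsmooth and to depend on all coordinates in an unknown way.

Let $q_1\geq\dots\geq q_n$ be the eigenvalues of $Q$, with $q_1>0$, and let $k$ be the largest index with $q_1+\dots+q_k>0$. The \emph{Kaplan--Yorke dimension}~\cite{ky} of $Q$ is
\begin{equation}\label{eq:ky}
\dKY(Q)=k+\frac{q_1+\dots+q_k}{|q_{k+1}|}\ \text{ if }k<n,\qquad \dKY(Q)=n\ \text{ if }k=n .
\end{equation}
We show that this number replaces $n$ as the exponent of the sample complexity. For example, let $Q=\diag(4.5,-1,\dots,-1)$ in any dimension $n\geq6$. Then the optimal exponent, in the worst case over Lipschitz bounds, is exactly $5.5$.

The algorithm does not verify a candidate function over the state space. It grows a graph of simulated trajectories, steered along a few directions, so that every trajectory compatible with the data is drawn toward a path of the graph. An entropy inequality bounds the size of this graph. The contributions are the following.
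\begin{enumerate}
\item Given Condition~\eqref{cond:quad} and a Lipschitz bound, $\eps^{-\dKY(Q)-o(1)}$ adaptive samples either certify practical stability, or exclude every Lyapunov function with decay rate $\eps$ and a given conditioning (Theorem~\ref{thm:upper}). No template is used. If $\tr Q\leq0$, the bound does not involve $n$.
\item For large Lipschitz bounds, every method needs an exponent of at least $k$. If $k\geq4$ and $q_{k-1}+q_k\leq0$, it needs the full exponent $\dKY(Q)$ (Theorem~\ref{thm:lower}). This holds even if the samples are chosen by someone who knows $f$ and its Lyapunov function.
\item For large Lipschitz bounds, nonadaptive sampling needs the exponent $n$ under the same prior knowledge. So does the verification of a prescribed Lyapunov function (Proposition~\ref{prop:nonadaptive}).
\end{enumerate}

\paragraph*{Paper Organization}
Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:track} shows how simulations track unknown trajectories, and Section~\ref{sec:pack} bounds how many of them can be far apart. Section~\ref{sec:alg} gives the algorithm and its termination bound. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. The longer proofs are in Appendix~\ref{appx:proofs}.

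\subsection{Related Works}

\begin{table}[t]
\centering
\caption{Worst-case guarantees for certifying stability between radii $r$ and $R$. The constant $K$ depends on the decay rates. The last row uses more prior knowledge than the others.}\label{tab:related}
\begin{tabular}{l|l|l}
Approach & Prior knowledge & Data \\ \hline
Zhou et al.~\cite{zhou}, Hsieh et al.~\cite{hsieh} & Lipschitz bound & order $\eps^{-n}$ samples \\
Siegelmann et al.~\cite{siegelmann} & scalar one-sided bound & $O(K^n\log(R/r))$ trajectories \\
This paper & Lipschitz bound and $Q$ & $\eps^{-\dKY(Q)-o(1)}$ samples
\end{tabular}
\end{table}

\paragraph{Sampling-Based Lyapunov Stability}
Table~\ref{tab:related} compares the closest guarantees. Tacchi et al.~\cite{tacchi} certify regions of attraction from a fixed data set. Siegelmann et al.~\cite{siegelmann} use trajectories and recurrence, and already obtain a logarithmic dependence on $R/r$. Liu et al.~\cite{liu} prove that estimating reachable sets from independent endpoints is exponential in $n$ under a scalar one-sided bound. Verifying a fixed candidate is close to certified Lipschitz optimization, whose instance-dependent cost is studied in~\cite{bachoc,zhao}. We know of no earlier sample bound independent of $n$ for deterministic stability certification of non-contracting systems under Condition~\eqref{cond:quad}.

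\paragraph{Attractors and Abstractions}
Condition~\eqref{cond:quad} is known as QUAD in synchronization theory~\cite{delellis}. For differentiable systems, Kaplan--Yorke bounds on the dimension of attractors are classical~\cite{douady,hunt}; see~\cite{zelik} for these and for covering arguments based on squeezing. Subdivision methods~\cite{dellnitz} concentrate computation near an attractor. Abstractions whose states are input sequences avoid state grids when the system is incrementally stable~\cite{lecorronc}. Our tracking step uses the ideas of determining modes~\cite{foias}, nudging~\cite{aot} and quantized state estimation~\cite{liberzon}. A dimension bound does not by itself give a sample bound, because the set must be found from inexact simulations that also cost samples.

\paragraph{Proof Techniques}
Differentiating the mutual information of a Gaussian channel is a standard tool~\cite{gsv,palomar}. Aishwarya and Li~\cite{aishwarya} study the same smoothed entropy under contractions. The lower bound combines stabilization by rotation~\cite{crauel} with a horseshoe~\cite{smale}.

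\section{Preliminaries}\label{sec:prelim}

\paragraph*{Notations}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\Ball_R$ for the closed ball of radius $R$ around $0$, and $\preceq$ for the order on symmetric matrices. The flow of $f$ is $\varphi_t$. Differential equations and inequalities for locally Lipschitz curves hold almost everywhere.

\subsection{One-Sided Bounds and Lyapunov Stability}

\begin{definition}[System Class]
A field $f:\Reals^n\to\Reals^n$ has the \emph{one-sided bound} $Q$ if it satisfies Condition~\eqref{cond:quad}. The class $\Class(Q,L)$ consists of the $L$-Lipschitz fields with one-sided bound $Q$ and $f(0)=0$.
\end{definition}
For Lipschitz fields, Condition~\eqref{cond:quad} is equivalent to $\frac12(Df+Df^T)\preceq Q$ almost everywhere. The choice $Q=LI$ adds nothing to the Lipschitz bound. If $q_1<0$, all systems in the class are stable. We assume $q_1>0$ throughout.

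\begin{definition}[$(M,\eps)$-Stability]\label{def:lya}
An $M$-Lipschitz function $V$ with $V(0)=0$ is an \emph{$(M,\eps)$-Lyapunov function} for $f$ if
\[
V(x)\geq\norm{x}\quad\text{and}\quad V(\varphi_t(x))\leq e^{-\eps t}V(x)\qquad\text{for all }x\in\Reals^n,\ t\geq0 .
\]
If such a function exists, $f$ is \emph{$(M,\eps)$-stable}.
\end{definition}
We call $M$ the conditioning. The square root of a quadratic Lyapunov function with exponential decay has this form after scaling. More generally, every globally exponentially stable Lipschitz system is $(M,\eps)$-stable for some $M$ and $\eps$: take $V(x)=\max_{0\leq t\leq T}e^{\eps t}\norm{\varphi_t(x)}$ with $\eps$ small and $T$ large.

\subsection{Certificates and Sample Complexity}

An algorithm knows $Q,L,M,\eps$ and two radii $0<r<R$. It obtains a \emph{sample} by choosing a state $\bar x$ and reading $f(\bar x)$ exactly. We count only samples. As in~\cite{hsieh}, a small ball around the origin is exempt from verification.

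\begin{definition}[Certificate]\label{def:cert}
A finite set $S\subset\Reals^n$ is a \emph{certificate} for $f\in\Class(Q,L)$ if, for every $g\in\Class(Q,L)$ that agrees with $f$ on $S$, every trajectory of $g$ from $\Ball_R$ enters $\Ball_r$.
\end{definition}

\begin{definition}[Sample Exponent]
Let $N(\eps;Q,L,M)$ be the least $N$ such that some deterministic adaptive algorithm collects a certificate within $N$ samples for every $(M,\eps)$-stable $f\in\Class(Q,L)$. For fixed radii, the \emph{sample exponent} of $Q$ is
\[
\mathsf{e}(Q)=\sup_{L,M}\ \limsup_{\eps\to0}\frac{\ln(1+N(\eps;Q,L,M))}{\ln(1/\eps)} .
\]
\end{definition}

The lower bounds use the weak requirement of Definition~\ref{def:cert}. The upper bound proves more, and covers every curve whose velocity is compatible with each sample.

\begin{definition}[$S$-Solution]
Let $\Gamma_S(x)$ be the set of $v\in\Reals^n$ such that, for all $\bar x\in S\cup\{0\}$,
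\[
\norm{v-f(\bar x)}\leq L\norm{x-\bar x},\qquad (v-f(\bar x))\cdot(x-\bar x)\leq(x-\bar x)^TQ(x-\bar x).
\]
An \emph{$S$-solution} is a locally Lipschitz curve $x:[0,\infty)\to\Reals^n$ with $\dot x\in\Gamma_S(x)$.
\end{definition}
Every trajectory of a system in $\Class(Q,L)$ that agrees with $f$ on $S$ is an $S$-solution.

\subsection{The Kaplan--Yorke Dimension as a Trace}\label{subsec:trace}

The upper bound holds for any $\lambda>0$ and $d\geq1$ with
\begin{equation}\label{cond:trace}
\sum_{i=1}^n\max\{0,\,1+q_i/\lambda\}\leq d .
\end{equation}
If $\tr Q\leq0$, then $k<n$, and for $\lambda=|q_{k+1}|$ the sum equals $\dKY(Q)$. If $\tr Q>0$, the sum tends to $n=\dKY(Q)$ as $\lambda\to\infty$.

\begin{example}[Black-Box Feedback]\label{ex:feedback}
Let $f(x)=F(x)+BK(x)$ with $B$ known. Suppose that the unknown plant $F$ has the one-sided bound $-\mu I$ with $\mu>0$, and that the unknown controller $K$ is $L_K$-Lipschitz. Since
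\[
L_K\norm{y}\,\norm{B^Ty}\leq\frac\mu2\norm{y}^2+\frac{L_K^2}{2\mu}\norm{B^Ty}^2,
\]
the closed loop has the one-sided bound $Q=-\frac\mu2I+\frac{L_K^2}{2\mu}BB^T$. Condition~\eqref{cond:trace} holds with $\lambda=\mu/2$ and $d=\max\{1,\,L_K^2\tr(BB^T)/\mu^2\}$. Thus $d$ is the square of a loop gain. Below gain one the loop contracts. Above gain one, Theorem~\ref{thm:upper} gives the exponent $d$, however many states the controller reads.
\end{example}

\paragraph{Normalization}
From here until Theorem~\ref{thm:upper}, we rescale time so that $\lambda=1$, assume $\eps\leq1\leq M$, and increase $L$ so that $L\geq d$. The letter $C$ denotes constants that depend only on $d$, $L$ and $M$. Let $W$ be the positive part of $I+Q$. Let $P$ be the orthogonal projection onto the eigenspaces of $W$ with eigenvalues above $\frac12$. Then
\begin{equation}\label{eq:W}
W\succeq0,\quad \tr W\leq d,\quad \tr P\leq2d,\quad Q\preceq W-I\preceq-\tfrac12I+dP .
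\end{equation}

\section{Black-Box Tracking of Trajectories}\label{sec:track}

Covering a ball by balls of half the radius takes at least $2^n$ of them. In this section we cover the image of a ball under the flow, and the number of pieces does not depend on $n$.

\subsection{Steered Simulations}

Fix $\kappa=10^{-3}$. Choose a $\kappa$-net with at most $C$ points in the ball of radius $2d$ of $\ran P$. Divide $[0,9]$ into $\lceil45dL/\kappa\rceil$ equal intervals. Let $\Inputs$ be the set of functions from $[0,9]$ to the net that are constant on each interval. Then $|\Inputs|\leq C$.

\begin{definition}[Simulation]
The \emph{simulation} from a state $c$, at scale $\rho>0$ and with input $u$, is the curve
\[
z(0)=c,\qquad \dot z(t)=f(\bar x)+\rho u(t),
\]
where $\bar x$ is the state it sampled last. The first sample is $c$. A new sample is taken at $z(t)$ whenever $\norm{z(t)-\bar x}$ reaches $\delta=\kappa\rho/L$.
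\end{definition}
Thus $\dot z=f(z)+\rho u+w$ with an error $\norm{w}\leq\kappa\rho$. If $\norm{u}\leq2d$, Gr\"onwall's inequality gives $\norm{\dot z(t)}\leq(\norm{f(c)}+3d\rho)e^{L|t|}$. The curve travels at least $\delta$ between samples. A simulation of duration at most $9$ therefore takes at most
\begin{equation}\label{eq:cost}
C\,(1+\norm{f(c)}/\rho)\quad\text{samples.}
\end{equation}

\begin{lemma}[Tracking]\label{lem:track}
Suppose $S$ contains the samples of the simulations $z_u$, $u\in\Inputs$, from $c$ at scale $\rho$. For every $S$-solution $x$ with $\norm{x(0)-c}\leq\rho$, there is $u\in\Inputs$ with
\[
\norm{x(t)-z_u(t)}\leq2\rho\ \text{ on }[0,9],\qquad \norm{x(9)-z_u(9)}\leq\rho/32 .
\]
\end{lemma}
\begin{proof}
By~\eqref{eq:W}, the feedback $dP(x-z)$ would make the error decay at rate $\frac12$. Some input in $\Inputs$ approximates this feedback. Appendix~\ref{appx:track} gives the details. \qed
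\end{proof}

\subsection{Sharing Simulations along the Flow}

By~\eqref{eq:cost}, starting simulations from every ball of a cover would add one to the exponent. We avoid this by letting one state represent a piece of its orbit. Put $\tau=1/(4L)$. The \emph{arc} of $c$ at scale $\rho$ is the simulation $\alpha_c:[-\tau,\tau]\to\Reals^n$ from $c$ with zero input, run forward and backward.

\begin{lemma}[Time Shift]\label{lem:arc}
Suppose $S$ contains the samples of $\alpha_c$, and let $|s|\leq\tau\leq t$. Then $\norm{\alpha_c(s)-\varphi_s(c)}\leq\kappa\rho$. If an $S$-solution satisfies $\norm{x(t)-\alpha_c(s)}\leq\frac9{16}\rho$, then $\norm{x(t-s)-c}\leq\rho$.
\end{lemma}
\begin{proof}
Let $y(s')$ be $\varphi_{s'}(c)-\alpha_c(s')$ or $x(t-s+s')-\alpha_c(s')$. In both cases $\norm{\dot y}\leq L(\norm{y}+\delta)$. So $\norm{y}+\delta$ changes by a factor of at most $e^{1/4}<1.3$ between $s'=0$ and $s'=s$. Both claims follow from $\delta\leq\kappa\rho$. \qed
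\end{proof}

\section{Packing of Steered Trajectories}\label{sec:pack}

We now bound the number of steered trajectories that can end far from each other. The classical dimension estimates linearize the flow, which is not possible at a prescribed scale for a field that is only Lipschitz. We use mutual information instead.

Given $a=(a_1,\dots,a_N)\in(\Reals^n)^N$, let $\iota$ be uniform on $\{1,\dots,N\}$, and let $Y=a_\iota+Z$ with $Z$ an independent standard Gaussian vector. Let $\Info(a)$ be the mutual information of $\iota$ and $Y$, in nats. Put
\[
\hat a=\Ex[a_\iota\mid Y],\qquad \Sigma=\Ex[(a_\iota-\hat a)(a_\iota-\hat a)^T].
\]
The following facts are standard, and Appendix~\ref{appx:gauss} proves them.

\begin{lemma}\label{lem:gauss}
\begin{enumerate}
\item[(a)] $0\preceq\Sigma\preceq I$.
\item[(b)] $\Info$ is continuously differentiable, and $D\Info(a)[b]=\Ex[b_\iota\cdot(a_\iota-\hat a)]$.
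\item[(c)] $\Info(a)\leq\frac12\max_i\norm{a_i}^2$.
\item[(d)] If $\norm{a_i-a_j}^2\geq8\ln N$ for all $i\neq j$, then $\Info(a)\geq\ln N-\ln4$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Packing]\label{lem:pack}
Let $0<\Delta\leq A$. Suppose $z_1,\dots,z_N:(-\infty,0]\to\Ball_A$ satisfy
\[
\dot z_i=f(z_i)+u_i,\qquad u_i(t)\in\ran P,\qquad \norm{u_i(t)}\leq20d\Delta e^{|t|/4},
\]
and $\norm{z_i(0)-z_j(0)}\geq\Delta$ for $i\neq j$. Then
\[
N\leq(A/\Delta)^d\exp\bigl(C\sqrt{1+\ln(A/\Delta)}\bigr).
\]
\end{lemma}
\begin{proof}
Assume $N\geq2$. Put $\nu=\Delta/\sqrt{8\ln N}$ and $a_i(t)=e^tz_i(t)/\nu$. Then $\dot a_i=b_i+e^tu_i/\nu$ with $b_i=a_i+e^tf(z_i)/\nu$. By~\eqref{cond:quad} and~\eqref{eq:W},
\[
(b_i-b_j)\cdot(a_i-a_j)\leq(a_i-a_j)^TW(a_i-a_j).
\]
Let $\iota'$ be a conditionally independent copy of $\iota$ given $Y$. Writing conditional covariances with $\iota'$ gives
\begin{align*}
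\Ex[b_\iota\cdot(a_\iota-\hat a)]
&=\tfrac12\Ex[(b_\iota-b_{\iota'})\cdot(a_\iota-a_{\iota'})]\\
&\leq\tfrac12\Ex[(a_\iota-a_{\iota'})^TW(a_\iota-a_{\iota'})]=\tr(W\Sigma)\leq d .
\end{align*}
By Cauchy--Schwarz, $\Ex[u_\iota\cdot(a_\iota-\hat a)]\leq\max_i\norm{u_i}\sqrt{\tr(P\Sigma)}$, and $\tr(P\Sigma)\leq2d$. Lemma~\ref{lem:gauss}(b) therefore yields
\[
\frac{\mathrm d}{\mathrm dt}\Info(a(t))\leq d+C\sqrt{\ln N}\,e^{3t/4}\qquad(t\leq0).
\]
We have $\Info\leq\frac12$ at time $-\ln(A/\nu)$ by (c), and $\Info\geq\ln N-\ln4$ at time $0$ by (d). Integration gives $\ln N\leq d\ln(A/\Delta)+C\sqrt{\ln N}$. This implies $\ln N\leq C(1+\ln(A/\Delta))$, and substituting back proves the claim. \qed
\end{proof}

\section{Black-Box Certification}\label{sec:alg}

\subsection{Iterative Algorithm for Black-Box Systems}

Algorithm~\ref{alg:explore} certifies that trajectories from $\Ball_R$ remain bounded and enter $\Ball_{R/2}$. Its parameters are
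\[
\bar R=54MdR,\quad \rho_j=2^{-j}R,\quad
J=\Bigl\lceil\log_2\frac{96Me^{9L}}{\eps}\Bigr\rceil,\quad
\ell=\Bigl\lceil\frac{\ln(432Md)}{8\eps}\Bigr\rceil .
\]
A \emph{node} is a state $c$ together with a level $j\in\{0,\dots,J\}$. It stands for the ball of radius $\rho_j$ around $c$.

\begin{algorithm}[t]
\caption{$\mathsf{Explore}(R)$}\label{alg:explore}
\begin{algorithmic}[1]
\State Create the root node $0$ at level $0$
\While{some node $c$, of level $j$, is unprocessed}
  \State Mark $c$ as processed; $j'\gets\min\{j+1,J\}$
  \ForAll{$u\in\Inputs$}
    \State $z\gets$ the simulation on $[0,9]$ from $c$ at scale $\rho_j$ with input $u$
    \If{$z$ leaves $\Ball_{\bar R}$} \Return reject \label{line:escape}\EndIf
    \If{no node $c'$ of level $j'$ has $\dist(z(9),\alpha_{c'})\leq\rho_{j'}/2$}
      \State Create the node $z(9)$ at level $j'$ and simulate its arc at scale $\rho_{j'}$
    \EndIf
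    \State Add an edge from $c$ to a node $c'$ of level $j'$ with $\dist(z(9),\alpha_{c'})\leq\rho_{j'}/2$
  \EndFor
\EndWhile
\If{every path with $\ell$ edges within level $J$ ends in $\Ball_{R/4}$} \Return accept \EndIf
\State \Return reject
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Soundness]\label{prop:sound}
Suppose $\mathsf{Explore}(R)$ accepts and $S$ contains its samples. Then every $S$-solution from $\Ball_R$ stays in $\Ball_{2\bar R}$ and enters $\Ball_{R/2}$ by time $10(J+\ell)$.
\end{proposition}
\begin{proof}
Say that $x$ is \emph{at} a node $c$ of level $j$ at time $t$ if $\norm{x(t)-c}\leq\rho_j$. It is at the root at time $0$. If it is at $c$ at time $t$, Lemma~\ref{lem:track} gives an edge $c\to c'$ and $|s|\leq\tau$ with
\[
\norm{x(t+9)-\alpha_{c'}(s)}\leq\rho_j/32+\rho_{j'}/2\leq\tfrac9{16}\rho_{j'} .
\]
By Lemma~\ref{lem:arc}, $x$ is at $c'$ at time $t+9-s$. So $x$ follows an infinite path, and each edge takes between $8$ and $10$ time units. After $J+\ell$ edges, $\norm{x}\leq R/4+\rho_J\leq R/2$.

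On $[t,t+9]$, Lemma~\ref{lem:track} also gives $\norm{x}\leq\bar R+2R$. Since $\norm{\dot x}\leq L\norm{x}$, a further time $\tau$ multiplies the norm by at most $e^{1/4}$. Hence $\norm{x}\leq2\bar R$ at all times. \qed
\end{proof}

Every node other than the root is the endpoint of the simulation that created it. Concatenating these simulations gives a continuous curve from $0$ to the node, which we call its \emph{history}.

\begin{proposition}[Completeness]\label{prop:complete}
If $f$ is $(M,\eps)$-stable, then $\mathsf{Explore}(R)$ does not reject.
\end{proposition}
\begin{proof}
The Lyapunov function stays below $\bar R$ along histories. At level $J$, its decay outweighs the errors of the edges. See Appendix~\ref{appx:complete}. \qed
\end{proof}

\subsection{Termination by Packing}

\begin{proposition}[Termination]\label{prop:count}
For every $f\in\Class(Q,L)$, $\mathsf{Explore}(R)$ stops after at most $\eps^{-d}\exp\bigl(C\sqrt{1+\ln(1/\eps)}\bigr)$ samples.
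\end{proposition}
\begin{proof}
A node $c$ at scale $\rho$ costs $C(1+\norm{f(c)}/\rho)$ samples. Its orbit piece contains a comparable number of points at mutual distance at least $\rho/3$, and the pieces of different nodes are $\rho/3$ apart. So the cost of a level is bounded by a packing number, to which Lemma~\ref{lem:pack} applies. See Appendix~\ref{appx:count}. \qed
\end{proof}

We state the main theorem in the original time units.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\lambda>0$ and $d\geq1$ satisfy Condition~\eqref{cond:trace}. Let $M\geq1$, $0<\eps\leq\lambda$ and $0<r<R$. There are a deterministic algorithm and a constant $C$, depending only on $d$, $L/\lambda$ and $M$, such that the following hold for every $f\in\Class(Q,L)$.
\begin{enumerate}
\item[(a)] The algorithm stops, and the number of samples is at most
\[
\Bigl(1+\log_2\frac Rr\Bigr)\Bigl(\frac\lambda\eps\Bigr)^{d}\exp\Bigl(C\sqrt{1+\ln(\lambda/\eps)}\Bigr).
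\]
\item[(b)] If it accepts, its sample set $S$ is a certificate. Moreover, every $S$-solution from $\Ball_R$ enters $\Ball_{r/2}$ and satisfies
\[
\norm{x(t)}\leq C\max\{r,\ e^{-\eps t/C}\norm{x(0)}\}\qquad\text{for all }t\geq0 .
\]
\item[(c)] If it rejects, $f$ has no $(M,\eps)$-Lyapunov function.
\end{enumerate}
\end{theorem}
\begin{proof}
Normalize as in Section~\ref{subsec:trace}. Run $\mathsf{Explore}(R_i)$ for $R_i=2^{-i}R$ and $0\leq i\leq i^*=\lceil\log_2(R/r)\rceil$, and accept if all runs accept. Propositions~\ref{prop:count} and~\ref{prop:complete} give (a) and (c).

For (b), let $i\leq i^*$ be the largest index with $\norm{x(0)}\leq R_i$, so that $R_i\leq\max\{r,2\norm{x(0)}\}$. Put $T^*=10(J+\ell)\leq C/\eps$. By Proposition~\ref{prop:sound} and induction on $j$, the solution visits the ball of radius $R_{\min\{i+j,i^*\}}$ by time $jT^*$. From then on its norm is at most $108Md$ times that radius. This gives the estimate. The run with $R_{i^*}\leq r$ shows that the solution enters $\Ball_{r/2}$. \qed
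\end{proof}

The algorithm never proposes a Lyapunov function, but its data support one in the sense of~\cite{hsieh}.

\begin{corollary}[Common Lyapunov Function]\label{cor:lya}
Suppose the algorithm accepts, and let $\mathcal X=\{x\mid r\leq\norm{x}\leq R\}$. There is a smooth $U$ with $U(0)=0$ such that $U(x)>0$ and $\nabla U(x)\cdot v\leq-1$ for all $x\in\mathcal X$ and $v\in\Gamma_S(x)$.
\end{corollary}
\begin{proof}
No $S$-solution stays in $\mathcal X$. We inflate the inclusion and smooth its residence time, as in converse Lyapunov theorems~\cite{teel}. See Appendix~\ref{appx:lya}. \qed
\end{proof}

\section{Optimality of the Exponent}\label{sec:lower}

In this section $R\geq8r$, and $k$ is the index in~\eqref{eq:ky}. Rescaling the state preserves $\Class(Q,L)$ and $(M,\eps)$-stability. In the proofs we therefore take $r=\frac12$ and $R\geq4$.

\subsection{Lower Bound for All Certificates}

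\begin{theorem}[Lower Bound]\label{thm:lower}
Let $q_1>0$ and $R\geq8r$. Suppose that either
\begin{enumerate}
\item[(a)] $D<k$, or
\item[(b)] $D<\dKY(Q)$, where $4\leq k<n$ and $q_{k-1}+q_k\leq0$.
\end{enumerate}
Then there is $L$, depending on $Q$ and $D$, such that for all small $\eps>0$ some $(4,\eps)$-stable $f\in\Class(Q,L)$ has no certificate with fewer than $\eps^{-D}$ samples. These systems share one Lyapunov function, which is a norm.
\end{theorem}
\begin{proof}
We build a homogeneous system whose periodic orbits spread over more than $D$ dimensions, and add the damping $-\eps x$. A small sample set misses half of some orbit, and the damping can be cancelled there without changing the data. Fast rotations average the first $k$ eigenvalues of $Q$ and provide $k$ dimensions of periodic orbits. For the fractional part, a horseshoe stretches a thin sheet and stacks its pieces in direction $k+1$. The stacking loses only a constant factor, whatever the number of pieces. The construction is in Appendix~\ref{appx:lower}. \qed
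\end{proof}

\begin{corollary}[Sample Exponent]\label{cor:exponent}
If $q_1>0$ and $R\geq8r$, then
\[
k\leq\mathsf{e}(Q)\leq\dKY(Q)\leq k+1 .
\]
Moreover, $\mathsf{e}(Q)=\dKY(Q)$ if $k=n$, or if $k\geq4$ and $q_{k-1}+q_k\leq0$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}, with $\lambda$ as in Section~\ref{subsec:trace}. \qed
\end{proof}
The condition $q_{k-1}+q_k\leq0$ holds whenever $Q$ has at most $k-2$ positive eigenvalues. This is the case of a few strongly expanding directions among many contracting ones.

\subsection{Nonadaptive Samples and Prescribed Candidates}

The algorithm adapts its samples to the data, and it does not fix a Lyapunov function in advance. Both features are necessary.

\begin{proposition}\label{prop:nonadaptive}
Let $q_1>0$, $L\geq7\norm{Q}^2/q_1$, $0<\eps\leq q_1/16$ and $R\geq8r$. A set $S$ has at least $\bigl(q_1^2/(64\norm{Q}\eps)\bigr)^n$ elements in each of the following cases.
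\begin{enumerate}
\item[(a)] $S$ is a certificate for all $(1,\eps)$-stable linear systems in $\Class(Q,L)$.
\item[(b)] For a certain linear $f\in\Class(Q,L)$ and a certain $(2,\eps)$-Lyapunov function $V$ of $f$, every $g\in\Class(Q,L)$ that agrees with $f$ on $S$ satisfies $\nabla V\cdot g<0$ wherever $V$ is differentiable in $\Ball_R\setminus\Ball_r$.
\end{enumerate}
\end{proposition}
\begin{proof}
In both cases the samples must be dense, at a scale of order $\eps$, in a fixed $n$-dimensional ball. See Appendix~\ref{appx:nonadaptive}. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under a matrix one-sided bound, adaptive sampling certifies practical stability with the Kaplan--Yorke dimension as the exponent, while samples chosen in advance need the state dimension. This gives a worst-case explanation of the value of lazy sampling, and shows that the number of states need not be the obstacle.

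Three limitations remain. First, outside the cases of equality in Corollary~\ref{cor:exponent}, we determine the exponent only within the interval $[k,\dKY(Q)]$. Second, the lower bound needs a large $L$ and concerns the whole class. A smaller $L$, or the additional structure of Example~\ref{ex:feedback}, may allow a smaller exponent. Third, the constants are large, since $|\Inputs|$ is exponential in a polynomial of $d$ and $L/\lambda$. We have not implemented the algorithm. Generating the inputs from counterexamples, instead of enumerating them, is a natural step toward a practical version.

\appendix

\section{Complete Proofs}\label{appx:proofs}

Appendices~\ref{appx:track}, \ref{appx:complete} and~\ref{appx:count} use the normalization of Section~\ref{subsec:trace}.

\subsection{Proof for Lemma~\ref{lem:track}}\label{appx:track}

A simulation up to time $t$ depends only on the input up to time $t$. We can therefore choose $u$ one interval at a time. Write $y=x-z_u$. On the interval starting at $t_i$, let $u$ be a net point within $\kappa$ of $dPy(t_i)/\rho$. Such a point exists if $\norm{y(t_i)}\leq2\rho$.

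As long as $\norm{y}\leq2\rho$, we have $\norm{\dot y}\leq L(2\rho+\delta)+2d\rho\leq5L\rho$. The intervals have length at most $\kappa/(5dL)$, so
\begin{equation}\label{eq:feedback}
\norm{\rho u-dPy}\leq2\kappa\rho .
\end{equation}
Suppose also that $\norm{y}\geq\delta$. Let $\bar x$ be the current sample and $y'=x-\bar x$. Then $\norm{y'-y}\leq\delta$ and $\norm{y'}\leq2\norm{y}$. From $\dot x\in\Gamma_S(x)$ and $\norm{W-I}\leq d\leq L$ we get
\[
(\dot x-f(\bar x))\cdot y\leq y'^T(W-I)y'+2L\delta\norm{y}\leq y^T(W-I)y+5L\delta\norm{y}.
\]
Combining this with~\eqref{eq:W}, \eqref{eq:feedback} and $L\delta=\kappa\rho$ gives
\[
\frac{\mathrm d}{\mathrm dt}\norm{y}\leq-\tfrac12\norm{y}+7\kappa\rho .
\]
Since $\delta<14\kappa\rho$, comparison yields $\norm{y(t)}\leq(e^{-t/2}+14\kappa)\rho$. Hence $\norm{y}$ never reaches $2\rho$, and the construction continues to $t=9$. Finally, $e^{-9/2}+14\kappa<0.026<\frac1{32}$. \qed

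\subsection{Proof for Lemma~\ref{lem:gauss}}\label{appx:gauss}

Let $\phi$ be the standard Gaussian density, and let $p(y)=\frac1N\sum_i\phi(y-a_i)$ be the density of $Y$.

(a) The conditional mean minimizes the mean square error in every direction. Comparing it with the estimator $Y$ gives $\Sigma\preceq\Ex[ZZ^T]=I$.

(b) Up to an additive constant, $\Info=-\int p\ln p$. Locally uniformly in $a$, the density $p$ and its derivatives have Gaussian tails, and $|\ln p(y)|=O(1+\norm{y}^2)$. So we may differentiate under the integral and integrate by parts:
\[
D\Info(a)[b]=\frac1N\sum_i\int b_i\cdot\nabla\phi(y-a_i)\ln p(y)\,\mathrm dy=-\Ex[b_\iota\cdot\nabla\ln p(Y)].
\]
Now $-\nabla\ln p(Y)=Y-\hat a=a_\iota-\hat a+Z$, and $\Ex[b_\iota\cdot Z]=0$.

(c) We have $\Info=\frac1N\sum_i\mathrm{KL}(\phi(\cdot-a_i)\,\|\,\phi)-\mathrm{KL}(p\,\|\,\phi)\leq\frac1{2N}\sum_i\norm{a_i}^2$.

(d) Put $\xi_j=\phi(Y-a_j)/\phi(Y-a_\iota)$. The conditional entropy of $\iota$ given $Y$ is
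\[
\ln N-\Info=\Ex\ln\sum_j\xi_j\leq2\,\Ex\ln\sum_j\sqrt{\xi_j}\leq2\ln\Ex\sum_j\sqrt{\xi_j}.
\]
Given $\iota=i$, the mean of $\sqrt{\xi_j}$ is $e^{-\norm{a_i-a_j}^2/8}$. This is $1$ for $j=i$ and at most $1/N$ otherwise. So the right side is at most $2\ln2$. \qed

\subsection{Proof for Proposition~\ref{prop:complete}}\label{appx:complete}

Let $V$ be an $(M,\eps)$-Lyapunov function. A simulation at scale $\rho_j$ satisfies $\norm{\dot z-f(z)}\leq3d\rho_j$, so
\[
\frac{\mathrm d}{\mathrm dt}V(z)\leq-\eps V(z)+3Md\rho_j .
\]
Consider the history of a node followed by one more simulation from it. This curve starts at $V=0$ and contains at most one simulation at each scale $\rho_j$ with $j<J$. These raise $V$ by at most $27Md\sum_j\rho_j\leq\bar R$. All later simulations have scale $\rho_J$, and $3Md\rho_J\leq\eps\bar R$. Hence $\norm{z}\leq V(z)\leq\bar R$ throughout, and line~\ref{line:escape} never rejects.

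Let $c\to c'$ be an edge within level $J$, produced by the simulation $z$. Gr\"onwall's inequality and $d\leq L$ give $\norm{z(9)-\varphi_9(c)}\leq3e^{9L}\rho_J$. By Lemma~\ref{lem:arc}, $\norm{z(9)-\varphi_s(c')}\leq\rho_J$ for some $|s|\leq\tau$. Applying $\varphi_{-s}$ gives $\norm{c'-\varphi_{9-s}(c)}\leq6e^{9L}\rho_J$. By the choice of $J$,
\[
V(c')\leq e^{-8\eps}V(c)+\eps R/16 .
\]
For $\eps\leq1$ we have $1-e^{-8\eps}\geq\eps/2$. So a path with $\ell$ edges ends at a node with $V\leq e^{-8\eps\ell}\bar R+R/8\leq R/4$, and the final test accepts. \qed

\begin{remark}
The proof uses the decay of $V$ only at states with $V(x)\leq55MdR$. A Lyapunov function on this sublevel set is therefore enough for acceptance.
\end{remark}

\subsection{Proof for Proposition~\ref{prop:count}}\label{appx:count}

Fix a level $j$, put $\rho=\rho_j$, and consider the nodes of this level at any moment of the run.

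\paragraph{Separated Points}
Suppose $c'$ was created after $c$. By the creation rule and Lemma~\ref{lem:arc}, $\norm{c'-\varphi_s(c)}\geq(\frac12-\kappa)\rho$ for $|s|\leq\tau$. Hence, for $s,s'\in[0,\tau]$,
\[
\norm{\varphi_{s'}(c')-\varphi_s(c)}\geq e^{-1/4}\norm{c'-\varphi_{s-s'}(c)}\geq\rho/3 .
\]
Along a single orbit piece, $\norm{f(\varphi_s(c))-f(c)}\leq(e^{1/4}-1)\norm{f(c)}$. This gives $\norm{\varphi_s(c)-\varphi_{s'}(c)}\geq\frac23|s-s'|\,\norm{f(c)}$. We can thus select $1+\lfloor2\tau\norm{f(c)}/\rho\rfloor$ points on $\varphi_{[0,\tau]}(c)$ that are $\rho/3$ apart.

Let $N_j$ be the number of points selected from all nodes of the level. They are pairwise at least $\rho/3$ apart. By~\eqref{eq:cost} and $|\Inputs|\leq C$, the arcs and simulations started at these nodes take at most $CN_j$ samples.

\paragraph{Curves Ending at the Points}
For a selected point $\varphi_s(c)$, define $z:(-\infty,0]\to\Reals^n$ as follows. It rests at the equilibrium $0$, follows the history of $c$, and then follows the exact flow for time $s$, ending at time $0$. We have $\norm{z}\leq e^{1/4}\bar R$.

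Going backward along the history, the scale at most doubles with each simulation. The scale in use at time $t$ is thus at most $2\rho\,2^{|t|/9}\leq2\rho e^{|t|/4}$, and also at most $R$. Therefore $\dot z=f(z)+v+w$, where
\[
v(t)\in\ran P,\qquad\norm{v(t)}\leq4d\rho e^{|t|/4},\qquad\norm{w(t)}\leq\kappa\min\{2\rho e^{|t|/4},R\}.
\]

\paragraph{Removing the Simulation Error}
The error $w$ need not lie in $\ran P$. Let $\tilde z$ solve
\[
\dot{\tilde z}=f(\tilde z)+v+dP(z-\tilde z),
\]
with $\tilde z=0$ during the initial rest of $z$. By~\eqref{eq:W}, $\frac{\mathrm d}{\mathrm dt}\norm{z-\tilde z}\leq-\frac12\norm{z-\tilde z}+\norm{w}$. Integration gives
\[
\norm{z(t)-\tilde z(t)}\leq\min\{8\kappa\rho e^{|t|/4},\,2\kappa R\}.
\]
So the $N_j$ curves $\tilde z$ stay in $\Ball_{2\bar R}$, and their endpoints are at least $\rho/3-16\kappa\rho\geq\rho/4$ apart. Their inputs lie in $\ran P$ and have norm at most $5d\rho e^{|t|/4}$.

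Lemma~\ref{lem:pack} with $A=2\bar R$ and $\Delta=\rho/4$ now gives $N_j\leq2^{jd}\exp(C\sqrt{1+j})$. The number of nodes is therefore bounded, and the run stops. Summing over $j\leq J$ and using $2^J\leq C/\eps$ gives the claim. \qed

\subsection{Proof for Corollary~\ref{cor:lya}}\label{appx:lya}

We use the convergence theorem for differential inclusions~\cite{aubin} in the following form. Let $\Gamma$ be locally bounded, with closed graph and nonempty convex values. Suppose $x_i\to x$ locally uniformly and $\dot x_i\in\conv\Gamma(x_i+\Ball_{\beta_i})$, where $0\leq\beta_i\to0$. Then $\dot x\in\Gamma(x)$. Both $\Gamma_S$ and $\Gamma^\beta(x)=\conv\Gamma_S(x+\Ball_\beta)$ satisfy these hypotheses.

Let $\Theta(x)$ be the supremum of the times for which a solution of $\dot x\in\Gamma^\beta(x)$ from $x$ can stay in $\mathcal X+\Ball_\beta$. Put $\Theta=0$ outside this set. For some $\beta>0$, $\Theta$ is bounded. Otherwise the Arzel\`a--Ascoli and convergence theorems would give an $S$-solution that stays in $\mathcal X$, contrary to Theorem~\ref{thm:upper}(b). For this $\beta$, the same two theorems show that $\Theta$ is upper semicontinuous, and hence measurable.

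Let $x\in\mathcal X$, $v\in\Gamma_S(x)$ and $\norm{y-x}\leq\beta/2$. If $s\geq0$ and $s\norm{v}\leq\beta/2$, the segment from $y$ to $y+sv$ stays within $\beta$ of $x$. It therefore solves the inflated inclusion, and $\Theta(y)\geq s+\Theta(y+sv)$. Let $U_0\geq0$ be the convolution of $\Theta$ with a smooth probability density supported in $\Ball_{\beta/2}$. Then $\nabla U_0(x)\cdot v\leq-1$. To obtain $U$, multiply $1+U_0$ by a smooth function that vanishes at $0$ and equals $1$ near $\mathcal X$. \qed

\subsection{Proof for Theorem~\ref{thm:lower}}\label{appx:lower}

Implied constants here may depend on $Q$ and on the construction, but not on $\eps$ or on the resolution $s$. Write $\sigma_j=q_1+\dots+q_j$.

\begin{definition}[Hard Field]
A Lipschitz field $f_0$ with $f_0(cx)=cf_0(x)$ for $c\geq0$ is \emph{$D$-hard} if the following hold.
\begin{enumerate}
\item[(H1)] It has the one-sided bound $Q-\eta I$ for some $\eta>0$.
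\item[(H2)] Some norm $V$ with $\norm{x}\leq V(x)\leq4\norm{x}$ is nonincreasing along its flow.
\item[(H3)] For every small $s>0$ there are a number $\Pi=O(\ln(1/s))$ and a random $\Pi$-periodic trajectory $\gamma$ with $\frac34\leq\norm{\gamma}\leq4$, such that the following holds. For an independent uniform $t\in[0,\Pi]$, the point $\gamma(t)$ lies in any given ball of radius $s$ with probability $O(s^D)$.
\end{enumerate}
\end{definition}

\begin{lemma}[Hiding a Trajectory]\label{lem:hide}
Let $f_0$ be $D$-hard and $(L-1)$-Lipschitz. For small $\eps$, the field $f(x)=f_0(x)-\eps x$ lies in $\Class(Q,L)$ and has the $(4,\eps)$-Lyapunov function $V$. Every certificate for $f$ has at least $c\,(\eps\ln^2(1/\eps))^{-D}$ elements, with $c>0$ independent of $\eps$.
\end{lemma}
\begin{proof}
By homogeneity, the flow of $f$ is $e^{-\eps t}$ times the flow of $f_0$. This gives the claim about $V$, and membership in the class follows from (H1).

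Put $s=\eps\ln^2(1/\eps)$, and suppose $|S|<cs^{-D}$ with $c$ small. By (H3) and a union bound, some realization $\gamma$ spends at least half of its period at distance more than $s$ from $S$. Let $S'=S\cup\{x\mid\norm{x}\geq6\}$ and define
\[
\psi(x)=4\eps\min\{1,\ 2\dist(x,S')/s\},\qquad g(x)=f(x)+\psi(x)x .
\]
The field $\psi(x)x$ has Lipschitz constant at most $4\eps+48\eps/s$, which tends to $0$. So for small $\eps$, $g$ lies in $\Class(Q,L)$ and agrees with $f$ on $S$.

By homogeneity, $x(t)=e^{\beta(t)}\gamma(t)$ is a trajectory of $g$ if
\[
\dot\beta=\psi(e^\beta\gamma(t))-\eps,\qquad\beta(0)=0 .
\]
On $[0,\Pi]$ we have $|\beta|\leq3\eps\Pi=o(s)$, so $\norm{x(t)-\gamma(t)}\leq s/2$. Thus $\psi(x(t))=4\eps$ during at least half of this interval, and $\beta(\Pi)>0$. The scalar equation is $\Pi$-periodic and preserves order, so $\beta(j\Pi)\geq0$ for all integers $j\geq0$. Hence $\norm{x(t)}\geq\frac34e^{-\eps\Pi}>\frac12$ for all $t\geq0$, while $\norm{x(0)}\leq4$. So $S$ is not a certificate. \qed
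\end{proof}

It remains to construct a $k$-hard field and, in case (b), $D$-hard fields for $D$ arbitrarily close to $\dKY(Q)$.

\paragraph{Averaging by Rotation}
A vector $b\in\Reals^k$ is \emph{majorized} by $(q_1,\dots,q_k)$ if its $j$ largest entries sum to at most $\sigma_j$ for each $j$, with equality for $j=k$. By Horn's theorem~\cite{horn}, the span of the first $k$ eigenvectors of $Q$ then has an orthonormal basis in which the diagonal of $Q$ is $b$. We complete this basis with the remaining eigenvectors and use the resulting coordinates. Let $\Omega$ be the skew matrix that rotates the plane $(x_{2i-1},x_{2i})$ with angular speed $i$ for each $2i\leq k$, and vanishes on the other coordinates.

\begin{lemma}[Rotation]\label{lem:rot}
Let $b$ be majorized by $(q_1,\dots,q_k)$, with $b_{2i-1}=b_{2i}$ for $2i\leq k$. Put $\bar Q=\diag(b_1,\dots,b_k,q_{k+1},\dots,q_n)$, and fix $\eta,L_0>0$. For every large $\omega$ there is a matrix $E$ with $\norm{E},\norm{E^{-1}}\leq\frac43$ and the following property. If $F$ is $L_0$-Lipschitz with the one-sided bound $\bar Q-2\eta I$, then
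\[
f_0(x)=E\bigl(\omega\Omega E^{-1}x+F(E^{-1}x)\bigr)
\]
has the one-sided bound $Q-\eta I$.
\end{lemma}
\begin{proof}
The map $G\mapsto G\Omega-\Omega G$ acts on symmetric matrices and is skew-adjoint for the trace inner product. Its range is thus the orthogonal complement of its kernel. The angular speeds are distinct, so the kernel consists of the block-diagonal matrices that are scalar on each rotating plane and arbitrary on $\ker\Omega$. The projection of $Q$ onto this kernel is $\bar Q$. Hence $G\Omega-\Omega G=Q-\bar Q$ for some symmetric $G$.

Put $E=I+G/\omega$. Then $\omega E\Omega E^{-1}=\omega\Omega+(Q-\bar Q)E^{-1}$. So almost everywhere
\[
Df_0(Ex)=\omega\Omega+Q-\bar Q+DF(x)+O((1+L_0)/\omega).
\]
The first term is skew, and the last has norm at most $\eta$ for large $\omega$. \qed
\end{proof}
The trajectories of $f_0$ are the images under $E$ of the trajectories of the \emph{model} $\dot x=\omega\Omega x+F(x)$.

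\paragraph{Case (a)}
Take $\eta=\sigma_k/(2k)$ and $b=(2\eta,\dots,2\eta)$. With $\Lambda=\norm{Q}+2\eta$, let
\[
F(x)=-\Lambda\,(0,\dots,0,x_{k+1},\dots,x_n).
\]
Lemma~\ref{lem:rot} gives (H1), and $V(x)=\frac43\norm{E^{-1}x}$ gives (H2). On $\Reals^k\times\{0\}$ the model is a rotation of period $2\pi/\omega$. It preserves the uniform distribution on the shell $1\leq\norm{x}\leq2$ of this subspace. Drawing the initial state from this distribution gives (H3) with exponent $k$. So $f_0$ is $k$-hard, and Lemma~\ref{lem:hide} proves case (a).

\paragraph{A Horseshoe with a Prescribed One-Sided Bound}
We first construct a time-periodic system on $\Reals^{p+1}$. It expands in $p$ directions and contracts in the last one.

\begin{lemma}[Stacking]\label{lem:stack}
For each $p\geq1$ there is $\Lambda_0\geq0$ with the following property. Let $m\geq1$ be an integer and $0<\theta\leq(4m)^{-p}$. There is a locally Lipschitz field $v(t,\xi)$ on $[0,1]\times\Reals^{p+1}$, of at most linear growth, that vanishes for $t\in\{0,1\}$ and has the one-sided bound $\Lambda_0I$ for each $t$. Its time-one map translates each tile
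\[
(4j+[-1,1]^p)\times[-\theta,\theta],\qquad j\in\{1,\dots,m\}^p,
\]
onto a set $[-1,1]^p\times I_j$, where the intervals $I_j\subset[-1,1]$ are disjoint.
\end{lemma}
\begin{proof}
We use $p$ stages. Stage $i$ acts in the plane $(\xi_i,\xi_{p+1})$, independently of the other coordinates. Put $\theta_i=(4m)^{i-1}\theta$. At the start of stage $i$, each tile projects into one of the rectangles $(4l+[-1,1])\times[-\theta_i,\theta_i]$, $l=1,\dots,m$. The stage has three moves.
\begin{enumerate}
\item Turn each rectangle by a right angle around its center. For this, use translates of one fixed smooth vortex, which is rigid on the disk of radius $\frac32$ and supported in the open disk of radius $2$. The supports are disjoint, so the Lipschitz constant is absolute.
\item The rectangles now have width $2\theta_i$. Slide their centers along $\xi_i=l\,\varsigma(t)$, where $\varsigma$ decreases linearly from $4$ to $3\theta_i$. The field has only a $\xi_i$-component. This component equals $l\dot\varsigma$ for $|\xi_i-l\varsigma|\leq\theta_i$, is affine on the gaps, and is constant on the two outer rays. It is nonincreasing in $\xi_i$, so the one-sided bound is $0$.
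\item Turn the whole plane back by a right angle. The one-sided bound is again $0$.
\end{enumerate}
The net motion of each rectangle is a translation into $[-1,1]\times[-\theta_{i+1},\theta_{i+1}]$, and $\theta_{p+1}\leq1$. Perform the $3p$ moves in turn during $[0,1]$, using fixed smooth nondecreasing time changes whose derivatives vanish at the ends. The resulting one-sided bound depends only on $p$. The final tiles are disjoint because the flow is injective. \qed
\end{proof}

\begin{lemma}[Horseshoe]\label{lem:horse}
Let $a,\mu,\eta>0$ with $pa<\mu$, and let $D_0<p+pa/\mu$. There are $T>0$ and a Lipschitz field $g(t,\xi)$ on $\Reals\times\Reals^{p+1}$, $T$-periodic in $t$, with the following properties.
\begin{enumerate}
\item[(i)] Each $g(t,\cdot)$ has the one-sided bound $\diag(aI_p,-\mu)+\frac\eta2I$.
\item[(ii)] Outside a bounded set of $\xi$, $g$ equals $g_\infty(\xi)=(0,\dots,0,-\mu\xi_{p+1})$.
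\item[(iii)] For small $s$, the period map has an invariant set $K_s\subset[-1,1]^{p+1}$ of at least $s^{-D_0}$ points. They are pairwise at least $s$ apart and have a common period $\ell_s=O(\ln(1/s))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\Lambda=\Lambda_0+\mu$. For large $T$, let
\[
A=e^{a(T-2)-2\Lambda},\qquad\theta=e^{-\mu(T-2)-2\Lambda},\qquad m=\lfloor(A-1)/4\rfloor\geq2 .
\]
Since $pa<\mu$, we have $(4m)^p\theta\leq A^p\theta\leq1$. Let $v$ be given by Lemma~\ref{lem:stack}. Put $\zeta(t)=\min\{1,t,T-1-t\}$ and define
\[
g(t,\xi)=
\begin{cases}
\zeta(t)\diag(aI_p,-\mu)\,\xi-(1-\zeta(t))\Lambda\xi, & 0\leq t\leq T-1,\\
-\Lambda\xi+e^{\Lambda(T-t)}\,v\bigl(t-T+1,\ e^{-\Lambda(T-t)}\xi\bigr), & T-1\leq t\leq T .
\end{cases}
\]
Both pieces equal $-\Lambda\xi$ at their ends, so the periodic extension is locally Lipschitz. It has the one-sided bound $\diag(aI_p,-\mu)$.

The period map is $\diag(AI_p,\theta)$ followed by the time-one map of $v$. Write $\xi=(x,y)\in\Reals^p\times\Reals$, and let $c_j$ be the center of $I_j$. On the box $A^{-1}(4j+[-1,1]^p)\times[-1,1]$, which lies in the cube $[-1,1]^{p+1}$, the period map is
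\[
(x,y)\mapsto(Ax-4j,\ \theta y+c_j).
\]
Every word $j_1\cdots j_\ell$ is the itinerary of a point of period $\ell$. Indeed, the inverse branches for $x$ are contractions of $[-1,1]^p$ into itself, and the forward branches for $y$ are contractions of $[-1,1]$ into itself.

Let $c>0$ be the smallest gap between the intervals $I_j$, and compare two words of equal length. If they differ among their first $i_1$ letters, the $x$-coordinates are at least $A^{-i_1}$ apart. If they differ among their last $i_2$ letters, the $y$-coordinates are at least $c\theta^{i_2}$ apart. Take
\[
i_1=\Bigl\lfloor\frac{\ln(1/s)}{\ln A}\Bigr\rfloor,\qquad i_2=\Bigl\lfloor\frac{\ln(c/s)}{\ln(1/\theta)}\Bigr\rfloor,\qquad\ell_s=i_1+i_2 .
\]
Let $K_s$ be the set of periodic points of all words of length $\ell_s$. It is invariant and $s$-separated. Its size $m^{p\ell_s}$ is at least a constant times $s^{-D_T}$, where
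\[
D_T=p\ln m\,\Bigl(\frac1{\ln A}+\frac1{\ln(1/\theta)}\Bigr)\longrightarrow p+\frac{pa}\mu\qquad(T\to\infty).
\]
Fix $T$ with $D_T>D_0$. This gives (iii).

Finally, choose $R_0\geq1$ such that $\Ball_{R_0}$ contains all trajectories from the cube during $[0,T]$. Replace $g$ by $\chi g+(1-\chi)g_\infty$, where
\[
\chi(\xi)=\min\{1,\max\{0,1-\eta'\ln(\norm{\xi}/R_0)\}\}.
\]
This gives (ii) and preserves (iii). Both $g$ and $g_\infty$ have the one-sided bound $\diag(aI_p,-\mu)$. The additional term $(g-g_\infty)\nabla\chi^T$ in the Jacobian is $O(\eta')$, because $g$ has linear growth and $\norm{\nabla\chi}\leq\eta'/\norm{\xi}$. A small $\eta'$ gives (i). \qed
\end{proof}

\paragraph{Case (b): Parameters}
Put $p=k-2\geq2$. For a small $\eta>0$, let
\[
a=\frac{\sigma_k-3k\eta}{p}>0,\qquad\mu=3\eta-q_{k+1},\qquad b=(3\eta,3\eta,a+3\eta,\dots,a+3\eta).
\]
Then $pa<\mu$, because $\sigma_{k+1}\leq0$.

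We check that $b$ is majorized by $(q_1,\dots,q_k)$. Put $\sigma_j'=\sigma_j-3j\eta$, so that $\sigma_k'=pa$. The assumption $q_{k-1}+q_k\leq0$ implies $q_k\leq0$, and hence $\sigma'_{k-2}\geq pa$ and $\sigma'_{k-1}\geq pa$. Since $\sigma_j'/j$ is nonincreasing, $\sigma_j'\geq ja$ for $j\leq p$. These are the required inequalities.

As $\eta\to0$, the number $2+p+pa/\mu$ tends to $\dKY(Q)$. We can therefore fix $\eta$ and $D_0<p+pa/\mu$ with $2+D_0>D$. Let $g$ and $T$ be given by Lemma~\ref{lem:horse}. Choose $R_1$ such that $\Ball_{R_1}$ contains the $\xi$-support of $g-g_\infty$ and all trajectories from the cube during $[0,T]$.

\paragraph{Case (b): An Autonomous System}
Write the state as
\[
x=(z,w,x')\in\mathbb C\times\Reals^{p+1}\times\Reals^{n-k-1}.
\]
The matrix $\Omega$ acts on $z$ as multiplication by $\mathrm i$. Let $\Omega_w$ be its action on $w$, and let $\Omega'$ generate the unit-speed rotation of the plane $(w_1,w_2)$. Take $\omega=2\pi N_0/T$ with $N_0$ a large integer, and put
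\[
\Rot(t)=\exp\bigl(t(\omega\Omega_w+2\pi\Omega'/T)\bigr).
\]
These orthogonal matrices are $T$-periodic. They fix the last coordinate of $w$, so they commute with $g_\infty$ and with $\diag(aI_p,-\mu)$.

For $z\neq0$, there are $N_0$ times $t\in\Reals/T\mathbb Z$ with $e^{\mathrm i\omega t}=z/|z|$. Let $\mathbf e_1$ be the first basis vector of $\Reals^{p+1}$. For these times, the vectors $\Rot(t)\mathbf e_1$ are the distinct points $(z/|z|)^2e^{2\pi\mathrm it/T}$ of the plane $(w_1,w_2)$. We place a small copy of the horseshoe in each of these directions. For $h>0$, define
\[
\xi_t=\frac1{h^2}\Bigl(\frac{\Rot(-t)w}{|z|}-h\mathbf e_1\Bigr),\qquad
\Psi(z,w)=\sum_th^2|z|\,\Rot(t)\bigl(g(t,\xi_t)-g_\infty(\xi_t)\bigr),
\]
where the sum is over those $N_0$ times, and put $\Psi(0,w)=0$. With $\Lambda_1=\norm{Q}+3\eta$, let
\[
F(z,w,x')=\bigl(0,\ \tfrac{2\pi}T\Omega'w+g_\infty(w)+\Psi(z,w),\ -\Lambda_1x'\bigr).
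\]
This field is positively homogeneous.

\paragraph{Case (b): Verification of (H1)}
Fix $\omega$ and $z\neq0$. The term of $\Psi$ with index $t$ is supported in the ball of radius $h^2R_1|z|$ around $w=h|z|\Rot(t)\mathbf e_1$. For small $h$, these balls are disjoint and lie in $\{\norm{w}\leq2h|z|\}$. On the ball with index $t$,
\begin{equation}\label{eq:copy}
g_\infty(w)+\Psi(z,w)=h^2|z|\,\Rot(t)\,g(t,\xi_t).
\end{equation}
Its Jacobian in $w$ is $\Rot(t)\,D_\xi g\,\Rot(-t)$. So, as a function of $w$, the field $g_\infty+\Psi$ has the one-sided bound in Lemma~\ref{lem:horse}(i). Its Lipschitz constant is at most that of $g$.

Now vary $z$. Each time $t$ is locally a smooth function of $z$, with gradient of norm $1/(\omega|z|)$. On its ball we have $\norm{w}\leq2h|z|$, so $\norm{D_z\xi_t}=O(1/(h|z|))$. The prefactor $h^2|z|$ then gives $\norm{D_z\Psi}=O(h)$ almost everywhere. Also $\norm{\Psi}=O(h^2|z|)$, so $\Psi$ is continuous at $z=0$. Hence $\Psi$ is $O(h)$-Lipschitz in $z$.

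Thus, if $h$ is small enough for the given $\omega$, the field $F$ has the one-sided bound
\[
\diag(0,0,aI_p,-\mu,-\Lambda_1I)+\eta I\preceq\bar Q-2\eta I,
\]
and it is $L_0$-Lipschitz with $L_0$ independent of $\omega$. We first choose $\omega$ by Lemma~\ref{lem:rot} for this $L_0$, and then choose $h\leq\frac12$. The resulting field $f_0$ satisfies (H1).

\paragraph{Case (b): Verification of (H2)}
In the model, $|z|$ is constant and $\norm{x'}$ is nonincreasing. Where $\norm{w}>|z|$ we have $\Psi=0$, so $\norm{w}$ is nonincreasing there. Thus the norm $V_0=\max\{|z|,\norm{w},\norm{x'}\}$ is nonincreasing. Since $\norm{x}/\sqrt3\leq V_0(x)\leq\norm{x}$, the norm $V(x)=3V_0(E^{-1}x)$ satisfies (H2).

\paragraph{Case (b): Verification of (H3)}
Draw $\varrho$ uniformly from $[1,2]$ and, independently, $\xi(0)$ uniformly from $K_s$. Let $\dot\xi=g(t,\xi)$. By~\eqref{eq:copy},
\[
\gamma(t)=E\bigl(\varrho e^{\mathrm i\omega t},\ \varrho\,\Rot(t)(h\mathbf e_1+h^2\xi(t)),\ 0\bigr)
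\]
is a trajectory of $f_0$. It has period $\Pi=\ell_sT$, and its norm lies in $[\frac34,4]$.

The period map permutes $K_s$. So the law of $\gamma(t)$ is the same whether $t$ is uniform on $[0,\Pi]$ or on $[0,T]$, and we use the latter. Suppose that $\gamma(t)$ lies in a given ball of radius $s$. Then $\varrho e^{\mathrm i\omega t}$ lies in a fixed disk of radius $O(s)$, which has probability $O(s^2)$. Given $\varrho$ and $t$, the point $\xi(t)$ lies in a set of diameter $O(s)$. So does $\xi(0)$, because $g$ is Lipschitz and $t\leq T$. Such a set contains $O(1)$ points of $K_s$, so it has probability $O(s^{D_0})$.

Hence $f_0$ is $(2+D_0)$-hard. Since $2+D_0>D$, Lemma~\ref{lem:hide} proves case (b). \qed

\subsection{Proof for Proposition~\ref{prop:nonadaptive}}\label{appx:nonadaptive}

Let $v_1$ be a unit eigenvector for $q_1$. Put $\beta=q_1/(8\norm{Q})\leq\frac18$, $\Lambda=6\norm{Q}^2/q_1$ and $s=8\eps/q_1\leq\frac12$. For a unit vector $v$ with $\norm{v-v_1}\leq2\beta$, define
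\[
f_v(x)=-\eps vv^Tx-\Lambda(I-vv^T)x .
\]
The Euclidean norm is a $(1,\eps)$-Lyapunov function for $f_v$. We have $v^TQv\geq q_1-4\beta\norm{Q}=q_1/2$. For $x=\alpha v+y$ with $y\perp v$, this gives
\begin{align*}
x^TQx&\geq\frac{q_1}2\alpha^2-2\norm{Q}\,|\alpha|\,\norm{y}-\norm{Q}\,\norm{y}^2\\
&\geq\frac{q_1}4\alpha^2-\frac{5\norm{Q}^2}{q_1}\norm{y}^2\ \geq\ \frac{q_1}4\norm{x}^2-\Lambda\norm{y}^2 .
\end{align*}
So $f_v$ has the one-sided bound $Q-\frac{q_1}4I$.

Suppose that some $x_0\in v_1+\Ball_\beta$ has distance more than $s$ from $S$. The field $\psi(x)=\eps x_0\max\{0,1-\norm{x-x_0}/s\}$ is $(q_1/4)$-Lipschitz and vanishes on $S\cup\{0\}$. Hence each $f_v+\psi$ lies in $\Class(Q,L)$ and agrees with $f_v$ on $S$. Also $x_0\in\Ball_R\setminus\Ball_r$.

In case (a), take $v=x_0/\norm{x_0}$, which is within $2\beta$ of $v_1$. Then $x_0$ is an equilibrium of $f_v+\psi$, a contradiction.

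In case (b), take $f=f_{v_1}$ and $V(x)=\sqrt2\max\{|v_1\cdot x|,\norm{x-(v_1\cdot x)v_1}\}$. Near $x_0$ we have $\nabla V=\sqrt2\,v_1$, and $v_1\cdot(f+\psi)(x_0)=0$. This is again a contradiction.

In both cases, the balls of radius $s$ around the points of $S$ cover $v_1+\Ball_\beta$. Comparing volumes gives $|S|\geq(\beta/s)^n$, as claimed. \qed

\end{document}
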